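# The Limits of Estimating Instability

Claude

*Autonomous unpublished manuscript*

## Abstract

Turney's theory of cross-validation error weighs the training error of a learner against its instability, and proposes to estimate instability by rerunning the learner on perturbed data. This paper determines how far such estimates can be improved. With $n$ examples and normal noise, the instability per example of every nonexpansive learner can be estimated with error $O(1/\log^2 n)$. No adaptive procedure with up to order $n/\log n$ runs does better. When the number of runs $Q$ is small, the best error is $Q^{-4}$, up to logarithms of $Q$. With any polynomial number of runs, the error remains at least an inverse power of $\log n$, even for least squares with a smooth convex penalty. For the same hard cases, two runs estimate the cross-validation error itself at a polynomial rate.

## 1 Introduction

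This paper is about measuring the sensitivity of a learning algorithm to noise. Suppose we fit a model, repeat the experiment with the same inputs, and fit the model again. Turney (1994) calls the difference between the two fits the *instability* of the learner. He calculates its expected squared length for linear regression and instance-based learning. For other learners, he suggests imitating the second experiment by adding artificial noise to the first.

The imitation is imperfect. It is noisier than the original data, and it shares the original noise. We ask how well these two defects can be repaired, by any choice of perturbations and any use of the results.

Section 2 states the problem. Errors are measured as a fraction of the total noise variance, so a constant error is trivial to achieve.

Section 3 gives two procedures. The first has error roughly $Q^{-4}$ when the number of runs $Q$ is small. The second has error $O(1/\log^2 n)$ and uses $\log^2 n$ runs.

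Section 4 contains the main lower bounds. The exponent 4 is optimal, and the rate $1/\log^2 n$ is optimal up to a constant factor for all budgets up to order $n/\log n$. Within such budgets, an error of $\eta$ requires $\exp(\Theta(\eta^{-1/2}))$ examples.

Section 5 allows far larger budgets and restricts the learner to penalized regression. An error of $n^{-a}$, for any fixed $a>0$, still requires $\exp(n^{\Omega(1)})$ runs.

Section 6 draws the consequences for estimating bias and variance, and Section 7 works through an example. Section 8 discusses earlier work, and Section 9 lists what remains open.

## 2 Estimating Instability

As in Turney (1994), the inputs of the $n$ examples are held fixed. The outputs are:

$$y=\theta+\sigma z \tag{1}$$

The vector $\theta\in\mathbb R^n$ is unknown. We take $z$ to be standard normal and $\sigma$ to be known. Lower bounds for this case also apply to any larger family of noise distributions.

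A *learner* is a map $m:\mathbb R^n\to\mathbb R^n$ from outputs to fitted values. With $y_1$ and $y_2$ independent copies of $y$, its instability is: [1]

$$S=E\|m(y_1)-m(y_2)\|^2 \tag{2}$$

This is twice the total variance of the fit. We consider learners that are *nonexpansive*:

$$\|m(x)-m(x')\|\le\|x-x'\| \tag{3}$$

Thus $0\le S\le 2\sigma^2n$. Condition (3) holds for *penalized regression* with any proper closed convex penalty $P$:

$$m(x)=\arg\min_u\left(\tfrac12\|x-u\|^2+P(u)\right) \tag{4}$$

This covers the fitted values of linear regression, ridge regression, the lasso, and isotonic regression.

A *procedure with $Q$ runs* sees $y$, evaluates $m$ at up to $Q$ points, and reports a number $\hat S$. The points may be anywhere in $\mathbb R^n$. Each may depend on $y$, a random seed, and all earlier answers. The answers are exact, and computation is unlimited. The best possible error is:

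$$R(n,Q)=\inf_{\hat S}\ \sup_{m,\theta}\ \frac{E|\hat S-S|}{\sigma^2n} \tag{5}$$

Here $m$ ranges over nonexpansive learners. We write $R_{\rm pen}(n,Q)$ when $m$ is restricted to (4). Clearly $R_{\rm pen}\le R\le2$, and neither quantity increases with $Q$.

By rescaling, we may set $\sigma=1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. "Large" $n$ or $Q$ means larger than an absolute constant. The standard inequalities that we use are stated in the notes. [2]

## 3 Extrapolation

It is convenient to describe a noise level by an angle. For $0\le\alpha\le1$, define:

$$g_\alpha(z)=m(\theta+z\sec\alpha)-m(\theta) \tag{6}$$

For such functions, write $\|g\|^2=E\|g(z)\|^2$. From (3):

$$\|g_\alpha\|\le2\sqrt n\qquad\qquad\|g_\alpha-g_\beta\|\le C|\alpha^2-\beta^2|\sqrt n \tag{7}$$

Let $z$ and $z'$ be jointly normal standard vectors with cross-covariance $\rho I$. Let $g^{(\ell)}$ be the part of degree $\ell$ in the Hermite expansion of $g$. Then (O'Donnell, 2014, Chapter 11):

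$$[g,f]_\rho:=E\langle g(z),f(z')\rangle=\sum_{\ell\ge0}\rho^\ell\,E\langle g^{(\ell)}(z),f^{(\ell)}(z)\rangle \tag{8}$$

Call the sum of the absolute coefficients of a power series its *size*. By the Cauchy–Schwarz inequality, (8) has size at most $\|g\|\,\|f\|$. Now define:

$$D(\beta,\alpha,\rho)=E\|g_\beta(z)-g_\alpha(z')\|^2=\|g_\beta\|^2+\|g_\alpha\|^2-2[g_\beta,g_\alpha]_\rho \tag{9}$$

Our target is $S=D(0,0,0)$. Small perturbations reveal $D$ only for $\rho$ near 1, so we must extrapolate to $\rho=0$. To offset the added noise, we use:

$$D^*(\beta,\alpha,\rho)=2D(\beta,\alpha,\rho)-D(\alpha,\alpha,\rho)=D(\beta,\beta,\rho)+2[g_\alpha-g_\beta,\,g_\alpha-g_\beta]_\rho \tag{10}$$

The second equality follows by expanding (9). For $\beta\le\alpha$, (7) gives:

$$|D^*(\beta,\alpha,0)-S|\le Cn(\beta^2+\alpha^4) \tag{11}$$

**Theorem 1:** If $Q\ge2$ and $2Q^2\log Q\le\log n$, then:

$$R(n,Q)\le C\,\frac{\log^2Q}{Q^4} \tag{12}$$

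*Proof:* We may assume that $Q$ is large. Put $p=\lfloor Q/4\rfloor$, $N=p^2$, $\alpha^2=4(\log N)/N$, and $\beta=\alpha^2$. By (11), it suffices to estimate $D(\gamma,\alpha,0)$ for $\gamma=\beta$ and for $\gamma=\alpha$.

Draw independent standard normal vectors $u,u'$, and write $u_\phi=u\cos\phi+u'\sin\phi$. For each $\gamma$, run the learner at these $2p$ points:

$$y+u_{\pi/2+i\pi/(2p)}\tan\gamma\quad(0\le i<p)\qquad\qquad y+u_{-j\pi/(2N)}\tan\alpha\quad(1\le j\le p) \tag{13}$$

Pair each point of the first kind with each point of the second. By Lemma 1, which follows this proof, we obtain unbiased estimates of $D(\gamma,\alpha,\rho_l)$, each with variance at most $Cn$, at the nodes:

$$\rho_l=\cos\gamma\cos\alpha+\sin\gamma\sin\alpha\,\cos\left(\frac\pi2+\frac{l\pi}{2N}\right)\qquad l=1,\dots,N \tag{14}$$

The nodes are positive and at most $\cos\alpha\le e^{-\alpha^2/2}$, so their product is at most $N^{-2}$. They are separated by at least $c\alpha^3/N^2\ge N^{-4}$. The series $D$ has size at most $Cn$.

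Combine the estimates with the weights of Lemma 2. The absolute weights sum to at most $N^{4N}$, so:

$$E|\hat S-S|\le Cn(\alpha^4+N^{-2})+CN^{4N}\sqrt n \tag{15}$$

The hypothesis gives $N^{4N}\le n^{1/4}$. Hence the last term is at most $Cn^{3/4}\le CnN^{-2}$. $\square$

**Lemma 1:** Let $\alpha,\beta\in[0,1]$ and $V=\|m(y+u_\phi\tan\beta)-m(y+u_{\phi'}\tan\alpha)\|^2$. Then $\operatorname{var}(V)\le Cn$ and $EV=D(\beta,\alpha,\rho)$, where:

$$\rho=\cos\beta\cos\alpha+\sin\beta\sin\alpha\cos(\phi-\phi') \tag{16}$$

In particular, every $\rho=\cos\psi$ with $|\alpha-\beta|\le\psi\le\alpha+\beta$ is available.

*Proof:* The two arguments of $m$ have mean $\theta$, coordinate variances $\sec^2\beta$ and $\sec^2\alpha$, and covariance $1+\tan\beta\tan\alpha\cos(\phi-\phi')$. This gives (16). The function $\sqrt V$ is 4-Lipschitz in $(z,u,u')$, and $EV\le16n$. The Poincaré inequality gives $\operatorname{var}(V)\le64\,EV$. $\square$

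**Lemma 2:** For distinct nodes $\rho_1,\dots,\rho_N\in(0,1)$, there are real weights $w_i$ such that every power series $f$ of size at most $M$ satisfies:

$$\Big|f(0)-\sum_iw_if(\rho_i)\Big|\le M\prod_i\rho_i\qquad\qquad|w_i|\le\prod_{j\ne i}\frac{1-\rho_i\rho_j}{|\rho_i-\rho_j|} \tag{17}$$

If $\rho_i=a+i(b-a)/N$ with $0<a<b<1$, then $\sum_i|w_i|\le\big(4e(1-a)/(b-a)\big)^N$.

*Proof:* The product $B(\zeta)=\prod_i(\rho_i-\zeta)/(1-\rho_i\zeta)$ has modulus 1 on the unit circle. Put $w_i=-B(0)/(\rho_iB'(\rho_i))$. The residue theorem gives:

$$f(0)-\sum_iw_if(\rho_i)=\frac{B(0)}{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{f(\zeta)}{\zeta B(\zeta)}\,d\zeta \tag{18}$$

This proves the first bound. Differentiating $B$ proves the second.

For equally spaced nodes, use $1-\rho_i\rho_j\le2(1-a)$ and:

$$\prod_{j\ne i}|\rho_i-\rho_j|=\Big(\frac{b-a}N\Big)^{N-1}(i-1)!\,(N-i)! \tag{19}$$

Sum over $i$ by the binomial theorem, and use $N^{N-1}/(N-1)!\le e^N$. $\square$

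Theorem 1 reaches an error of order $(\log\log n)^4/\log^2n$. A ladder of noise levels removes the numerator.

**Theorem 2:** If $n\ge2$ and $Q\ge\log^2n$, then:

$$R(n,Q)\le\frac C{\log^2n} \tag{20}$$

*Proof:* Take an integer $J\ge1$, and put $K=J^3$ and:

$$\alpha_k=\frac{k^{1/3}}{2J}\qquad\beta_k=\alpha_{k+1}-\alpha_k\qquad N_k=\lceil J^2k^{-1/3}\rceil \tag{21}$$

For $1\le k\le K$, we have $\beta_k\le\alpha_k$ and $\alpha_{k+1}<1$. Also, $\beta_k$ is within a constant factor of $k^{-2/3}/J$. Define $f_K(\beta,\rho)=D^*(\beta,\alpha_K,\rho)$, and for $k<K$:

$$f_k(\beta,\rho)=D^*(\beta,\alpha_k,\rho)-D^*(\beta,\alpha_{k+1},\rho)=2[g_{\alpha_k}-g_{\alpha_{k+1}},\ g_{\alpha_k}+g_{\alpha_{k+1}}-2g_\beta]_\rho \tag{22}$$

The sum $\sum_kf_k(0,0)$ equals $D^*(0,\alpha_1,0)$, which is within $CnJ^{-4}$ of $S$. By (7), changing $\beta$ from 0 to $\beta_k$ changes $f_k(\beta,0)$ by at most $CnJ^{-4}k^{-5/3}$ for $k<K$, and by at most $CnJ^{-6}$ for $k=K$. Therefore:

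$$\Big|\sum_{k=1}^Kf_k(\beta_k,0)-S\Big|\le CnJ^{-4} \tag{23}$$

Each of the at most four values of $D$ in $f_k(\beta_k,\cos\psi)$ is available from Lemma 1 when $\alpha_k\le\psi\le\alpha_{k+1}$. Apply Lemma 2 with $N_k$ equally spaced nodes, $a=\cos\alpha_{k+1}$, and $b=\cos\alpha_k$. Let $\hat S$ be the sum of the $K$ extrapolated estimates. It uses at most $8\sum_kN_k\le24J^4$ runs.

The product of the nodes at level $k$ is at most $e^{-\alpha_k^2N_k/2}\le e^{-k^{1/3}/8}$. By (7), $f_k(\beta_k,\cdot)$ has size at most $CnJ^{-4}k^{1/3}$ for $k<K$, and at most $Cn$ for $k=K$. The total extrapolation bias is thus at most:

$$CnJ^{-4}\sum_{k\ge1}k^{1/3}e^{-k^{1/3}/8}+Cne^{-J/8}\le CnJ^{-4} \tag{24}$$

Since $(1-a)/(b-a)\le Ck$, the absolute weights at level $k$ sum to at most $(Ck)^{N_k}\le e^{CJ^2}$. Adding the standard deviations over all levels gives:

$$E|\hat S-S|\le CnJ^{-4}+e^{CJ^2}\sqrt n \tag{25}$$

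We may assume that $n$ is large. Take $J=\lfloor c\sqrt{\log n}\rfloor$ with $c$ small. $\square$

## 4 Nonexpansive Learners

The lower bounds use learners that give informative answers only near the data. Nearby answers will look the same for two kinds of learner whose instabilities differ.

Draw $\theta$ from $N(0,\tau^2I)$, and put:

$$\lambda=\frac{\tau^2}{1+\tau^2}\qquad\qquad v=\lambda y-\theta \tag{26}$$

Then $v$ has distribution $N(0,\lambda I)$ and is independent of $y$. Independently of $(\theta,y)$, draw a *secret* from one of two distributions, labelled $+$ and $-$. The learner is built from $\theta$ and the secret.

Fix a procedure. Each construction will name an event called an *escape*. The *record* is the pair $(\theta,\hat S)$, with $\hat S$ erased if there is an escape. We will find a number $\Delta$ and a function $\mu(\theta)$ with three properties:

(a) Under each sign, with probability at least 0.95, the learner is in the required class and $S$ is on its own side of $\mu$. That is, $S\le\mu-\Delta$ under $+$, and $S\ge\mu+\Delta$ under $-$.

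(b) Under each sign, an escape has probability at most 0.05.

(c) The two distributions of the record differ by at most 0.05 in total variation.

By (b) and (c), $\Pr_+(\hat S\ge\mu)+\Pr_-(\hat S<\mu)\ge0.9$. By (a), under one of the signs there is probability at least 0.4 that the learner is in the class and $|\hat S-S|\ge\Delta$. Some fixed pair $(m,\theta)$ in the class therefore has $E|\hat S-S|\ge0.4\Delta$.

The two secrets will differ through the function:

$$A(\rho)=(1-\rho)^{24}e^{-1/(1-\rho)}\qquad\qquad A(1)=0 \tag{27}$$

On the open unit disc, the exponential is bounded, and each differentiation removes at most two powers of $1-\rho$. Thus the first twelve derivatives are bounded. By Cauchy's estimate, the coefficient of $\rho^\ell$ has modulus at most $b(1+\ell)^{-12}$, for an absolute constant $b\ge1$. Define:

$$\kappa_-(\rho)=\sum_{\ell\ge0}2b(1+\ell)^{-12}\rho^\ell\qquad\qquad\kappa_+=\kappa_-+A \tag{28}$$

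Call a power series *admissible* if its $\ell$-th coefficient lies in $[0,4b(1+\ell)^{-12}]$ for all $\ell$. Both series in (28) are admissible, with a margin of $b(1+\ell)^{-12}$ on each side.

Finally, define:

$$r(x,x')=\frac1n\sum_i\cos(x_i-x_i')\ \ge\ 1-\frac{\|x-x'\|^2}{2n} \tag{29}$$

For $0<\epsilon\le1/4$, let $\chi(x)$ be 1 when $\|x-\theta\|\le(1+\epsilon)\sqrt n$, and 0 when $\|x-\theta\|\ge(1+2\epsilon)\sqrt n$. In between, let it be linear in $\|x-\theta\|$. In this section, $\tau^2=1/\epsilon$, and an escape is a run at a point $x$ with $\chi(x)>0$ and $\|x-\lambda y\|>4\sqrt{\epsilon n}$.

**Theorem 3:** If $n$ is large and $Q\le cn/\log n$, then:

$$R(n,Q)\ge\frac c{\log^2n} \tag{30}$$

*Proof:* We use Lemmas 3, 4, and 5, which follow this proof. Put $\epsilon=1/(750\log n)$ and $h=2\pi/n^2$. Let $F$ be the random map of Lemma 3 for $\kappa_+$ or $\kappa_-$. The secret is the finite table:

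$$H(p)=F(p)+n^{-4}\xi_p\qquad\qquad p\in(h\mathbb Z/2\pi\mathbb Z)^n \tag{31}$$

The $\xi_p$ are independent standard normal vectors in $\mathbb R^n$, independent of $F$. For $u\in[0,1]$, let $p_u(x)$ have coordinates $h\lfloor x_i/h+u\rfloor$. For a small constant $c_0$, the learner is:

$$m(x)=c_0\,\epsilon\,\chi(x)\bar F(x)\qquad\qquad\bar F(x)=\int_0^1H(p_u(x))\,du \tag{32}$$

One value of $\bar F$ involves at most $n+1$ lattice points, all within $h\sqrt n$ of $x$.

We first show that $m$ is nonexpansive. With probability $1-o(1)$, the bounds of Lemma 3 hold and all $n^{2n}$ vectors $\xi_p$ have length at most $n$. Then $\|\bar F\|\le C\sqrt n$ everywhere.

Suppose $\|x-x'\|\le h$, and let $F_1$ be the affine Taylor approximation of $F$ at $x$. At the lattice points used by $x$ or $x'$, we have $\|H-F_1\|\le Ch^2n+n^{-3}\le Cn^{-3}$. The integral in (32) reproduces affine maps, because $\int_0^1p_u(x)\,du=x$. The set where $p_u(x)\ne p_u(x')$ has measure at most $\sqrt n\,\|x-x'\|/h$. Hence:

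$$\|\bar F(x)-\bar F(x')\|\le\left(C+Cn^{-3}\sqrt n/h\right)\|x-x'\|\le C\|x-x'\| \tag{33}$$

Thus $\bar F$ is $C$-Lipschitz. Since $\chi$ is $1/(\epsilon\sqrt n)$-Lipschitz, $m$ is nonexpansive when $c_0$ is small.

Next, fix $\theta$ and compare the instabilities. The covariance functions of a coordinate of $\bar F$ under the two signs differ by $A(r(x,x'))+O(h)$. Since $A(1)=0$, averaging over the secret gives:

$$E_-S-E_+S=c_0^2\epsilon^2n\Big(2E\big[\chi(y_1)\chi(y_2)A(r(y_1,y_2))\big]+O(h)\Big) \tag{34}$$

In probability, $\chi(y_1)\chi(y_2)\to1$ and $r(y_1,y_2)\to1/e$. Their distributions do not depend on $\theta$. So (34) is at least $4\Delta$, where $\Delta=c_0^2\epsilon^2nA(1/e)/4$. Let $\mu(\theta)$ be the midpoint of the two means.

Given $\theta$, $S$ is a sum of $n$ independent terms, one for each fitted value. Each term is an average of squares of centered normal variables with variance at most $C\epsilon^2$. Thus $\operatorname{var}(S)\le C\epsilon^4n$, and Chebyshev's inequality proves (a).

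Lemma 4 proves (b) for $Q\le\epsilon n/25$.

For (c), condition on $\theta$, $y$, and the seed. We can produce the record by running the procedure, reading the table as needed, and stopping at the first escape. Runs with $\chi(x)=0$ need no reading. Thus we read at most $Qn(n+1)\le n^3$ scalar entries, all at lattice points within $5\sqrt{\epsilon n}$ of $\lambda y$.

Any two such points have $r\ge1-50\epsilon$. On this part of the table, the two covariance matrices differ entrywise by at most $e^{-1/(50\epsilon)}=n^{-15}$. Their eigenvalues are at least $n^{-8}$. Lemma 5 bounds the Kullback–Leibler divergence by $n^6n^{-15}n^8=1/n$, and Pinsker's inequality proves (c). $\square$

**Lemma 3:** For every admissible $\kappa$, there is a random map $F:\mathbb R^n\to\mathbb R^n$, $2\pi$-periodic in each variable, whose coordinates are independent centered normal processes with covariance $\kappa(r(x,x'))$. With probability at least $1-C/n$, we have $\|F\|\le C\sqrt n$ everywhere, and the first two derivatives of $F$ have operator norm at most $C$ everywhere.

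*Proof:* Let $\omega(x)=n^{-1/2}(\cos x_i,\sin x_i)_{i\le n}$. This is a unit vector in $\mathbb R^{2n}$, and $\langle\omega(x),\omega(x')\rangle=r(x,x')$. Its first two derivatives have norm at most $n^{-1/2}$.

Let $G_\ell$ be an $\ell$-linear map from $(\mathbb R^{2n})^\ell$ to $\mathbb R^n$, with all coefficients of all these maps independent and standard normal. Writing $\kappa(\rho)=\sum b_\ell\rho^\ell$, put:

$$F(x)=\sum_\ell\sqrt{b_\ell}\;G_\ell(\omega(x),\dots,\omega(x)) \tag{35}$$

This has the required covariance.

The norm $\|G_\ell\|$ is the supremum of $\langle u_0,G_\ell(u_1,\dots,u_\ell)\rangle$ over unit vectors. Compare this process with $\sum_i\langle\zeta_i,u_i\rangle$, where the $\zeta_i$ are independent standard normal vectors. Since $1-\prod t_i\le\sum(1-t_i)$ for $t_i\in[-1,1]$, the Sudakov–Fernique inequality gives $E\|G_\ell\|\le(1+\ell)\sqrt{2n}$. The Poincaré inequality gives $\operatorname{var}\|G_\ell\|\le1$.

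Therefore $W=\sum_\ell\sqrt{b_\ell}(1+\ell)^2\|G_\ell\|$ has mean at most $C\sqrt n$ and variance at most $C$. Termwise differentiation bounds $F$ by $W$ and its first two derivatives by $W/\sqrt n$. Apply Chebyshev's inequality. $\square$

**Lemma 4:** Let $Q\le n$ and $m=\chi G$, where the random map $G$ is independent of $(\theta,y)$. Then an escape has probability at most $Q/(\epsilon n)+2/(\epsilon^2n)$.

*Proof:* Condition on $y$, $G$, the seed, and $\|v\|$. Then $v$ is uniform on a sphere. For a run at $x=\lambda y+s$:

$$\|x-\theta\|^2=\|v\|^2+2\langle s,v\rangle+\|s\|^2 \tag{36}$$

So the answer depends on $v$ only through $\langle s,v\rangle$.

Apply the Gram–Schmidt procedure to the successive vectors $s$, choosing any new direction when one is dependent on its predecessors. This gives orthonormal vectors $u_1,\dots,u_Q$, where $u_j$ is determined by the earlier products $\langle u_i,v\rangle$. Given those products, the rest of $v$ is uniform on a sphere in the orthogonal complement. Hence the $Q$ products are distributed as the first $Q$ coordinates of $v$.

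Removing the conditioning, $E\sum_j\langle u_j,v\rangle^2\le Q$. Also, $\|v\|^2$ has mean at least $(1-\epsilon)n$ and variance at most $2n$. Except with the stated probability, we therefore have $\sum_j\langle u_j,v\rangle^2\le\epsilon n$ and $\|v\|^2\ge(1-2\epsilon)n$. In that case, any run with $\|s\|>4\sqrt{\epsilon n}$ has:

$$\|x-\theta\|^2\ge(1-2\epsilon)n+\|s\|\left(\|s\|-2\sqrt{\epsilon n}\right)\ge(1+6\epsilon)n \tag{37}$$

This implies $\chi(x)=0$. $\square$

**Lemma 5:** A centered normal vector has one of two covariance matrices. Both have eigenvalues at least $\gamma>0$, and they differ entrywise by at most $\delta$. If at most $q$ entries are read adaptively, the Kullback–Leibler divergence between the two distributions of the readings is at most $q^2\delta/\gamma$.

*Proof:* We may assume that the reader is deterministic and reads exactly $q$ distinct entries. A sequence of readings $a$ determines which entries were read. Let $\Sigma_\pm$ be the covariance matrices of those entries. Multiplying conditional densities shows that the density of $a$ is the $N(0,\Sigma_\pm)$ density at $a$.

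With $\eta=q\delta/\gamma$, we have $\Sigma_\pm\preceq(1+\eta)\Sigma_\mp$. The log likelihood ratio is thus at most $\eta(q+a^{\mathrm T}\Sigma_+^{-1}a)/2$. Under $+$, the quadratic form is a sum of $q$ squared standardized conditional residuals, so its mean is $q$. $\square$

Theorems 2 and 3 give the exact order of the error. We now turn to small budgets. Here the covariance function itself must be random, since otherwise a few runs could identify it when $n$ is very large.

**Theorem 4:** If $n$ is large and $2\le Q\le\log n$, then:

$$R(n,Q)\ge\frac c{Q^4\log^2Q} \tag{38}$$

*Proof:* By monotonicity, we may assume that $Q$ is large. Put $N=Q^2$, $t_0=1/(30N\log N)$, and $\epsilon=t_0/32$. For a standard normal vector $\xi\in\mathbb R^N$, let:

$$\kappa(\rho)=\kappa_\pm(\rho)+N^{-10N}\sum_{j=0}^{N-1}\xi_j(1-\rho)^j \tag{39}$$

With probability at least 0.99, all $|\xi_j|\le N$. The added polynomial then has size at most $N^{-12}$, so $\kappa$ is admissible. In this case, draw $F$ from Lemma 3; otherwise put $F=0$. The learner is $m=c_0\epsilon\chi F$.

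Properties (a) and (b) follow as in Theorem 3. Given $\xi$, the only new term is a change of at most $4c_0^2\epsilon^2nN^{-12}$ in each mean of $S$. This is less than $\Delta/2$.

For (c), condition on $\theta$, $y$, and the seed. Until an escape, all runs with $\chi>0$ have pairwise values of $r$ in $[1-t_0,1]$. A simulator can read $\kappa$ at these values, and draw each new answer from its conditional normal distribution. It stops if no such distribution exists. When all $|\xi_j|\le N$, this reproduces the distribution of the record. It therefore suffices to bound the total variation between the two distributions of readings by 0.03.

Condition on the simulator's own randomness, and add readings until there are exactly $N$ distinct nodes. Interpolate $A$ at these nodes by a polynomial of degree less than $N$. Write its coefficients, in powers of $t=1-\rho$, as $N^{-10N}s$. At given nodes, changing the sign from $-$ to $+$ is the same as shifting $\xi$ by $s$. Multiplying conditional densities as in Lemma 5, the log likelihood ratio under $+$ is $\langle\xi,s\rangle+\|s\|^2/2$.

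On the circle $|\zeta-t|=t/2$, we have $\operatorname{Re}(1/\zeta)\ge2/(3t)$. For $0<t\le t_0$ and $j<N$, Cauchy's estimate gives:

$$\frac{|A^{(j)}(1-t)|}{j!}\le\Big(\frac2t\Big)^Ne^{-2/(3t)}\le(60N\log N)^NN^{-20N}\le N^{-12N} \tag{40}$$

The middle step holds because the preceding expression increases on $(0,t_0]$. This bounds all the divided differences in Newton's interpolation formula. The $j$-th Newton basis polynomial has size at most $2^j$ in $t$. Hence $\|s\|\le2^NN^{-2N}\le N^{-N}$, whatever the nodes. The divergence is at most $2\sqrt N\,N^{-N}$, which proves (c). $\square$

## 5 Penalized Regression

The cutoff $\chi$ leaks the distance to $\theta$, so Lemma 4 cannot protect $\theta$ against many more runs. We now replace the one large ball with many small ones. The data fall just outside about half of them, and a run that misses a ball learns nothing else about where it is.

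**Theorem 5:** If $n$ is large and $1\le Q\le\exp(n^{1/64})$, then:

$$R_{\rm pen}(n,Q)\ge\frac c{\log^{28}(nQ)} \tag{41}$$

This holds even if the penalty is smooth and its Hessian has all eigenvalues in $[1/3,3]$.

*Proof:* We verify (a), (b), and (c) again. Put:

$$L=\log(nQ)\qquad\epsilon=\frac1{48L}\qquad k=\Big\lceil\frac L{\epsilon^2}\Big\rceil\qquad d=\Big\lceil\Big(\frac{16L}\epsilon\Big)^2\Big\rceil\qquad\tau^2=\frac{\sqrt d}\epsilon \tag{42}$$

Thus $k$ has order $L^3$ and $d$ has order $L^4$. Divide the coordinates into $\lfloor n/(kd+1)\rfloor$ groups and a remainder. Each group has $k$ blocks $x_1,\dots,x_k\in\mathbb R^d$ and one extra coordinate $x_0$.

Let $s_0$ be the median length of a standard normal vector in $\mathbb R^d$. For large $d$, we have $2\le s_0\le2\sqrt d-1$, and the density of this length is at most 1. (Its maximum tends to $\pi^{-1/2}$.)

Fix a smooth $\psi:\mathbb R\to[0,1]$ that is 0 on $[-1/2,1/2]$ and 1 outside $(-1,1)$. Within a group, define:

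$$U(x)=\{j:\|x_j-\theta_j\|<s_0\}\qquad\qquad B(x)=\prod_{j=1}^k\psi\big(k(\|x_j-\theta_j\|-s_0)\big) \tag{43}$$

Call a set $U\subseteq\{1,\dots,k\}$ *valid* if $|U|\ge(1/2-\epsilon)k$. The secret is an independent table for each group. It has a centered normal entry $H(U)$ for each valid set, with covariance:

$$\kappa_\pm(r(U,U'))+\mathbf 1\{U=U'\}\qquad\qquad r(U,U')=1-\frac{2|U\triangle U'|}k \tag{44}$$

This is a covariance because $r$ is an inner product of unit vectors and $\kappa_\pm$ have nonnegative coefficients. For other sets, put $H(U)=0$. With $a=c_1k^{-7/2}$ and $c_1$ a small constant, the learner is:

$$m(x)=\frac x2+\nabla\Psi(x)\qquad\qquad\Psi(x)=a\sum_{\rm groups}\sin(x_0-\theta_0)\,B(x)\,H(U(x)) \tag{45}$$

The function $\Psi$ is smooth, since $B$ vanishes near every point where $U$ changes. The Hessian of $\sin(x_0-\theta_0)B(x)$ consists of $(k+1)^2$ blocks of norm at most $Ck^2$, so its norm is at most $Ck^3$. There are at most $n2^k\le e^{2k}$ table entries, each of bounded variance. Thus $\max|H|\le C\sqrt k$ with probability $1-o(1)$, and $E\max|H|^4\le Ck^2$.

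Different groups use different coordinates. For small $c_1$, the Hessian of $\Phi=\|x\|^2/4+\Psi$ therefore has eigenvalues in $[1/4,3/4]$ everywhere, with probability $1-o(1)$. Let $\Phi^*$ be the convex conjugate, and put $P(u)=\Phi^*(u)-\|u\|^2/2$. The Hessian of $P$ has eigenvalues in $[1/3,3]$, and the minimizer in (4) is $\nabla\Phi(x)=m(x)$.

Now fix $\theta$ and average $S$ over the secret. Terms linear in $H$ vanish. Terms involving only one of $y_1,y_2$ agree under the two signs. In the remaining term, the extra coordinate contributes either two sines, with mean product 0, or two cosines, with mean product $1/e$. Writing $U_i=U(y_i)$, the contribution of one group to $E_-S-E_+S$ is:

$$\frac{2a^2}e\,E\big[\mathbf 1\{U_1,U_2\text{ valid}\}\,B(y_1)B(y_2)\,A(r(U_1,U_2))\big] \tag{46}$$

The integrand is nonnegative. We have $B(y_1)=B(y_2)=1$ with probability at least $(1-2/k)^{2k}\ge e^{-5}$. The sets $U_1,U_2$ are independent and uniform, so with probability $1-o(1)$ both are valid and $|r|\le1/2$. Hence (46) is at least $ca^2$, and:

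$$E_-S-E_+S\ge\frac{cn}{k^8d}\ge\frac{cn}{L^{28}} \tag{47}$$

The groups contribute independently to $S$. Each contribution is at most $Ckd(1+ak^3\max|H|)^2$, so $\operatorname{var}(S)\le Cnkd\le CnL^7$. Since $L\le2n^{1/64}$, the standard deviation is negligible compared with (47). This proves (a) with $\Delta=cn/L^{28}$.

Call block $j$ *reachable* if $\|v_j\|\le s_0+\epsilon$. We say that there is an escape in either of two cases:

1. Some group has more than $(1/2+3\epsilon)k$ reachable blocks.
2. Some run has $\|x_j-\theta_j\|<s_0+\epsilon/2$ in an unreachable block.

Since $\lambda^{-1/2}\le1+\epsilon/(2\sqrt d)$, each block is independently reachable with probability at most $1/2+2\epsilon$. By Hoeffding's inequality, the first case has probability at most $ne^{-2\epsilon^2k}\le1/n$.

For the second case, condition on $y$, the tables, the seed, and all of $v$ except the directions of its unreachable blocks. These directions are uniform. Until the second case occurs, an unreachable block is absent from $U$ and contributes a locally constant factor of 1 to $B$, because $1/k<\epsilon/2$. The answers up to that time do not depend on the unknown directions. So it suffices to consider one fixed sequence of $Q$ runs.

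In an unreachable block, $x_j-\theta_j=s+v_j$ for a fixed vector $s$. Suppose this has length less than $s_0+\epsilon/2$. Then the angle $\phi$ between $v_j$ and $-s$ is acute, and:

$$\sin\phi\le\frac{s_0+\epsilon/2}{s_0+\epsilon}\qquad\qquad\cos^2\phi\ge1-\sin\phi\ge\frac\epsilon{4\sqrt d} \tag{48}$$

By the bound on spherical caps, this has probability at most $e^{-\epsilon\sqrt d/8}\le e^{-2L}$. There are at most $nQ=e^L$ pairs of a run and a block. This proves (b).

Finally, condition on $\theta$, $y$, and the seed. Producing the record requires at most $e^L$ table entries. Each is indexed by a valid set of reachable blocks, in a group with at most $(1/2+3\epsilon)k$ such blocks. Two such sets in one group differ in at most $8\epsilon k$ places, so $r\ge1-16\epsilon$ and $A(r)\le e^{-3L}$. Entries in different groups are uncorrelated under both signs. Lemma 5, with $\gamma=1$, bounds the divergence by $e^{-L}$. This proves (c). $\square$

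## 6 Application

Instability was introduced as a means of controlling cross-validation error, but it is the harder of the two to measure. With $T=E\|m(y)-y\|^2$ the training error, expanding squares gives:

$$E\|m(y_1)-y_2\|^2=n+\|Em(y)-\theta\|^2+\frac S2=T+2E\langle z,m(y)\rangle \tag{49}$$

The right side has a well-known estimate that uses two runs and a standard normal vector $u$ (Breiman, 1992; Ramani *et al.*, 2008):

$$\|m(y)-y\|^2+\frac2t\langle u,\ m(y+tu)-m(y)\rangle \tag{50}$$

With $s=\sqrt{1+t^2}$, the second term has mean $2E\langle z,m(\theta+sz)\rangle/s$. By (3), the bias of (50) is $O(t^2n)$. By the Poincaré inequality, its standard deviation is $O(\sqrt T+\sqrt n/t)$ for $t\le1$. Taking $t=n^{-1/6}$ gives error $O(\sqrt T+n^{2/3})$.

We may add the event $\|\theta\|^2\le2\tau^2n$ to property (a). Our hard cases then have $T=O(\tau^2n)$, so (50) has error $O(n^{-1/3})$ per example. Thus the sum of squared bias and variance in (49) is easy to estimate, while the variance is hard. By subtraction, for polynomial budgets, Theorems 3, 4, and 5 also hold for the squared bias.

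When the goal is to choose a model, this favors estimating (49) directly. When instability matters for its own sake, Section 3 gives consistent estimates, although their constants have not been tuned for practical use.

## 7 An Example

Consider least squares with nonnegative fitted values, so that $m$ replaces each negative coordinate by zero. Let $\theta=0$. Integration in polar coordinates gives:

$$\frac{D(\beta,\alpha,\cos\psi)}n=\frac{\sec^2\beta+\sec^2\alpha}2-\frac{\sec\beta\sec\alpha}\pi\big(\sin\psi+(\pi-\psi)\cos\psi\big) \tag{51}$$

Table 1 shows what several methods are aiming at. Adding noise of the original variance corresponds to $\beta=0$ and $\alpha=\psi=\pi/4$. For a linear learner this gives exactly $S/2$, so doubling would repair it. For this learner, doubling leaves an error that does not decrease with $n$.

| **Quantity** | **Value per example** |
|---|---|
| True instability $S$ | $1-1/\pi\approx0.682$ |
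| Direct perturbation | $3/4-1/\pi\approx0.432$ |
| Direct perturbation, doubled | $0.863$ |
| $D(\alpha,\alpha,0)$ with $\sec\alpha=1.1$ | $0.825$ |
| $D^*(0,\alpha,0)$ with $\sec\alpha=1.1$ | $0.685$ |

Table 1. Approximations to the instability of nonnegative least squares.

The last two rows show why the logarithm in Theorem 2 is squared. Raising the noise level by a fraction $\epsilon$ changes the instability by order $\epsilon$, but changes $D^*$ only by order $\epsilon^2$. With $n$ examples, extrapolation works down to $\epsilon$ of order $1/\log n$.

## 8 Related Work

Estimation of the total error (49) is well understood. Stein (1981) gave an unbiased estimate, and Bellec and Zhang (2021) bounded its fluctuations for nonexpansive learners. Oliveira *et al.* (2021) obtain an unbiased estimate for arbitrary learners at a raised noise level. These methods do not separate bias from variance.

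The usual tools for variance are the bootstrap and the jackknife. El Karoui and Purdom (2018) and Clarté *et al.* (2024) show that they can fail in high-dimensional regression. Koltchinskii and Zhilova (2021) estimate general smooth functions of $\theta$ by an iterated bootstrap, when the total noise is small on the scale of the function. That condition need not hold here. We know of no earlier determination of the rate in (5).

The closest lower bounds are those of Kim and Barber (2021) and Luo and Barber (2024), from whom we take the black-box viewpoint. They study tests of leave-one-out stability for arbitrary algorithms and unknown distributions. Their obstruction is unstable behavior on inputs that the test is unlikely to see. Here the noise distribution is known and the learner is Lipschitz, so consistent estimation is possible and the question is its rate.

Several of our tools are borrowed. Adding noise and extrapolating is the idea of simulation-extrapolation (Cook and Stefanski, 1994). Extrapolation in sample size has been used to estimate variances (Wang, 2015). Recovering a bounded power series at 0 from its behavior near 1 is central to lossy population recovery (Moitra and Saks, 2013; Polyanskiy *et al.*, 2017), and that work suggested both our use of Lemma 2 and the function (27). The coordinates of (35) are mixed spherical spin glass models. The interpolation in (32) is the extension of Lovász (1983). Hiding a random direction from adaptive queries is standard in oracle complexity (Nemirovski and Yudin, 1983), and properties (a) to (c) are a form of Le Cam's method.

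The new steps are the treatment of the original noise level, through (10) and (22), and the construction of Lipschitz and convex learners that force every adaptive procedure to extrapolate.

## 9 Future Work

For polynomial budgets above order $n/\log n$, the error lies between $c/\log^{28}n$ and $C/\log^2n$. The same gap remains for penalized regression at every polynomial budget of at least $\log^2n$. The exponent 28 has not been optimized.

Our hard learners are artificial, and they are tailored to $\theta$. The theorems limit procedures that must work for a whole class of learners. They do not exclude faster rates for a particular learner whose formula is known. It is open whether every fully known nonexpansive learner admits a polynomial rate.

The upper bounds use normal noise in both (8) and Lemma 1. They do not cover the arbitrary standardized noise of Turney's model.

## 10 Conclusion

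This paper has established three facts about estimating instability from one training set. First, perturbation can be made consistent for every nonexpansive learner. Second, the best error falls roughly as $Q^{-4}$ with the number of runs, and then stays at order $1/\log^2n$ for budgets up to order $n/\log n$. Third, no polynomial budget gives a polynomial rate, even for smooth convex penalized regression.

## Notes

1. Turney uses both the expected length and the expected squared length of $m(y_1)-m(y_2)$. Under (3), the length has variance at most $2\sigma^2$. The square of its mean is therefore within $2\sigma^2$ of $S$, and all five theorems apply to that quantity too.

2. The Poincaré inequality says that $\operatorname{var}f(z)\le E\|\nabla f(z)\|^2$ for standard normal $z$ and locally Lipschitz $f$. The Sudakov–Fernique inequality says that, of two centered normal processes, one with uniformly smaller increment variances has no larger expected supremum. Pinsker's inequality bounds total variation by the square root of half the Kullback–Leibler divergence. Hoeffding's inequality says that a sum of $k$ independent indicators exceeds its mean by $\epsilon k$ with probability at most $e^{-2\epsilon^2k}$. See Boucheron *et al.* (2013) and Vershynin (2018). The cap bound says that a uniform unit vector in $\mathbb R^d$ has first coordinate at least $s\in[0,1)$ with probability at most $e^{-ds^2/2}$ (Ball, 1997).

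## References

Ball, K. (1997) An elementary introduction to modern convex geometry, in *Flavors of Geometry*, edited by S. Levy (Cambridge: Cambridge University Press).

Bellec, P.C. & Zhang, C.-H. (2021) Second-order Stein: SURE for SURE and other applications in high-dimensional inference, *Annals of Statistics*, 49:1864-1903.

Boucheron, S., Lugosi, G., & Massart, P. (2013) *Concentration Inequalities* (Oxford: Oxford University Press).

Breiman, L. (1992) The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error, *Journal of the American Statistical Association*, 87:738-754.

Clarté, L., Vandenbroucque, A., Dalle, G., Loureiro, B., Krzakala, F., & Zdeborová, L. (2024) Analysis of bootstrap and subsampling in high-dimensional regularized regression, arXiv:2402.13622.

Cook, J.R. & Stefanski, L.A. (1994) Simulation-extrapolation estimation in parametric measurement error models, *Journal of the American Statistical Association*, 89:1314-1328.

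El Karoui, N. & Purdom, E. (2018) Can we trust the bootstrap in high-dimensions? The case of linear models, *Journal of Machine Learning Research*, 19(5):1-66.

Kim, B. & Barber, R.F. (2021) Black-box tests for algorithmic stability, arXiv:2111.15546.

Koltchinskii, V. & Zhilova, M. (2021) Efficient estimation of smooth functionals in Gaussian shift models, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57:351-386.

Lovász, L. (1983) Submodular functions and convexity, in *Mathematical Programming: The State of the Art* (Berlin: Springer).

Luo, Y. & Barber, R.F. (2024) Is algorithmic stability testable? A unified framework under computational constraints, arXiv:2405.15107.

Moitra, A. & Saks, M. (2013) A polynomial time algorithm for lossy population recovery, *Proceedings of the 54th IEEE Symposium on Foundations of Computer Science*.

Nemirovski, A.S. & Yudin, D.B. (1983) *Problem Complexity and Method Efficiency in Optimization* (New York: Wiley).

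O'Donnell, R. (2014) *Analysis of Boolean Functions* (Cambridge: Cambridge University Press).

Oliveira, N.L., Lei, J., & Tibshirani, R.J. (2021) Unbiased risk estimation in the normal means problem via coupled bootstrap techniques, arXiv:2111.09447.

Polyanskiy, Y., Suresh, A.T., & Wu, Y. (2017) Sample complexity of population recovery, arXiv:1702.05574.

Ramani, S., Blu, T., & Unser, M. (2008) Monte-Carlo SURE: a black-box optimization of regularization parameters for general denoising algorithms, *IEEE Transactions on Image Processing*, 17:1540-1554.

Stein, C.M. (1981) Estimation of the mean of a multivariate normal distribution, *Annals of Statistics*, 9:1135-1151.

Turney, P.D. (1994) A theory of cross-validation error, *Journal of Experimental and Theoretical Artificial Intelligence*, 6:361-391. Posted on arXiv in December 2002.

Vershynin, R. (2018) *High-Dimensional Probability* (Cambridge: Cambridge University Press).

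Wang, Q. (2015) Extrapolation techniques in U-statistic variance estimation, *Proceedings of the Joint Statistical Meetings*.
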